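# Optimal Separation for Exact Recovery in Directed Stochastic Block Models with Communities of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, how far apart the connection-probability profiles of a directed stochastic block model must be for exact recovery. Suppose there are $n$ vertices, $K$ communities of size at least $s\ge2$, and an unknown block matrix with entries at most $\gamma$. The minimax squared Euclidean separation is
$$\gamma\Big(\log n+\sqrt{K\log n/s}\Big).$$
In squared Hellinger distance, a separation of order $\log n+(K/s)^{3/4}(\log n)^{1/4}$ suffices, and it is minimax whenever $Ks$ is at least a fixed power of $n$. Thus the classical logarithmic scale persists precisely while $K\lesssim s\log n$. One estimator attains both rates without knowing $K$, $s$ or $\gamma$. It uses the smoothed profiles of a candidate partition to test that partition, and returns a partition with the most classes among those that pass. Testing a partition takes polynomial time, but the search over partitions is exhaustive.

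*Key words and phrases:* stochastic block model; directed networks; exact recovery; minimax separation; small communities; neighborhood smoothing.

## 1. Introduction

In a stochastic block model (SBM; Holland et al., 1983), vertices of the same community share a profile of connection probabilities. Exact recovery asks for the whole partition without a single error. When the block matrix is unrestricted, the basic question is how much separation between profiles this requires.

Aalipur and Qin (2026) study the question for sparse directed networks with a growing number of communities. They apply $K$-means to the neighborhood-smoothing estimator of Zhang et al. (2017) and prove exact recovery when
$$\rho_{\min}\gtrsim\sqrt{\log n/n},\qquad \gamma\,\rho_{\min}\,d_{\mathbf B}^*\gtrsim(\log n/n)^{1/4}.\tag{1.1}$$
Here $\rho_{\min}$ is the smallest community proportion, and $d_{\mathbf B}^*$ is the minimum distance between rows of the unscaled block matrix.

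Two lines of earlier work are relevant. The first concerns block models. McSherry (2001), Vu (2018), and Giraud and Verzelen (2019) give polynomial-time guarantees under profile separation for undirected graphs. Qing (2026) treats bipartite graphs under a rank condition. For fixed $K$, the Chernoff–Hellinger divergence gives the sharp threshold (Abbe and Sandon, 2015; see also Liu et al., 2026). For many small communities, information-theoretic bounds are available in planted partition models, where all between-community probabilities are equal (Chen and Xu, 2016; Jalali et al., 2015).

The second line concerns the cost of not knowing the profiles. In Gaussian mixtures of dimension $p$, this cost is a term $\sqrt{p\log n/s}$ (Ndaoud, 2022; Chen and Yang, 2021; Even et al., 2024). For Gaussian biclustering with balanced groups and equal variances, Even et al. (2025) show that $p$ can be replaced by the number of column groups when both rows and columns are separated. That result is the closest antecedent of our Euclidean rate. The exponent $3/4$ is known from two-sample testing in Hellinger distance (Diakonikolas and Kane, 2016).

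We know of no earlier matching upper and lower bounds for a general block matrix across all densities and community sizes. Our contributions are the following.

(i) We construct a certificate for partitions that is valid with no separation assumption. With high probability, no incorrect partition with at least $K$ classes is certified.

(ii) We prove exact recovery under a Euclidean or a Hellinger condition on each pair of communities. The sizes may be arbitrarily unbalanced and as small as two, and $K$ is unknown. Under the first condition of (1.1), the second is weakened to $\gamma\rho_{\min}(d_{\mathbf B}^*)^2\gtrsim\log n/n$.

(iii) We prove matching lower bounds. For dense balanced models with $d_{\mathbf B}^*\asymp1$, the largest recoverable number of communities is of order $n^{3/4}(\log n)^{-1/4}$. Condition (1.1) allows $(n/\log n)^{1/4}$, and the conditions of Vu and of Giraud and Verzelen allow at most $\sqrt n$.

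Section 2 gives the model, Section 3 the estimator, and Section 4 the results. All proofs are in the Supplementary Material that follows the references.

## 2. Framework

Let $n\ge4$ and $L=\log n$. An assignment $\pi:[n]\to[K]$ defines a partition $\mathcal V=\{V_1,\dots,V_K\}$ into nonempty communities of sizes $n_1,\dots,n_K$. Let $\mathbf Q=\gamma\mathbf B$, where $0<\gamma\le1$ and $\mathbf B\in[0,1]^{K\times K}$. We observe independent variables
$$A_{ij}\sim\operatorname{Bernoulli}(Q_{\pi(i)\pi(j)}),\qquad i\ne j,$$
and set $A_{ii}=0$. All parameters may depend on $n$. The labels are deterministic except in Corollary 1.

For $a\ne b$, put $s_{ab}=\min(n_a,n_b)$ and
$$d^2(a,b)=\sum_c n_c\big\{(Q_{ac}-Q_{bc})^2+(Q_{ca}-Q_{cb})^2\big\},$$
$$H(a,b)=\sum_c n_c\big\{h(Q_{ac},Q_{bc})+h(Q_{ca},Q_{cb})\big\},$$
where $h(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Both quantities add outgoing and incoming information, so separation of the outgoing profiles alone is enough to bound them below. In particular, with $d_{\mathbf B}^*=\min_{a\ne b}\|\mathbf B_{a\cdot}-\mathbf B_{b\cdot}\|_2$ and $n_{\min}=\min_a n_a$,
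$$\gamma^2n_{\min}(d_{\mathbf B}^*)^2\le d^2(a,b)\le2\gamma^2n,\qquad H(a,b)\ge d^2(a,b)/4.\tag{2.1}$$
An estimated partition $\widehat{\mathcal V}$ achieves exact recovery if $\mathbb P(\widehat{\mathcal V}=\mathcal V)\to1$.

## 3. Methodology

A candidate partition claims that certain pairs of vertices have different profiles. We use its own smoothed profiles to predict how the two rows should differ, and then check the prediction on those rows.

### 3.1 Smoothing along a candidate partition

A *candidate* is a partition $\mathcal U$ of $[n]$ whose classes have at least two vertices. Divide each class $U$ into two *halves*: its $\lfloor|U|/2\rfloor$ smallest elements, and the rest.

Let $i\in U$ and $j\in U'$ belong to different classes, and put $r=\lfloor\min(|U|,|U'|)/2\rfloor$. The neighborhood $N_i$ consists of the $r$ smallest elements of the half of $U$ that does not contain $i$. Define $N_j\subset U'$ in the same way.

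For each $W\in\mathcal U$, let $W^\circ=W\setminus(N_i\cup N_j\cup\{i,j\})$, and omit $W$ if $W^\circ$ is empty. Set
$$\nu_W=r|W^\circ|,\qquad X_W=\sum_{u\in N_i}\sum_{l\in W^\circ}A_{ul},\qquad Y_W=\sum_{u\in N_j}\sum_{l\in W^\circ}A_{ul}.$$
Thus $X_W/\nu_W$ and $Y_W/\nu_W$ are profile estimates smoothed over both rows and columns. For $t\in[n^2]$, define the scores
$$v_W=\min\Big(1,\frac t{\nu_W}\Big)\frac{X_W-Y_W}{X_W+Y_W+1}.\tag{3.1}$$
Dividing by the pooled count is a device from closeness testing (Chan et al., 2014). The first factor lets the test emphasize small blocks.

### 3.2 Certified partitions

Define
$$T=\sum_Wv_W\sum_{l\in W^\circ}(A_{il}-A_{jl}),\qquad R=\sum_Wv_W^2\sum_{l\in W^\circ}(A_{il}-A_{jl})^2.$$
The pair $\{i,j\}$ *passes on* $\mathbf A$ if, for some $t\in[n^2]$,
$$T>15\sqrt{RL}.\tag{3.2}$$
This is a self-normalized sign test in the manner of Efron (1969), so no variance needs to be known.

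Let $\bar{\mathbf A}$ have off-diagonal entries $1-A_{ij}$. A candidate is *certified* if every pair of vertices from different classes passes on at least one of $\mathbf A,\bar{\mathbf A},\mathbf A^\top,\bar{\mathbf A}^\top$. The one-class partition is certified vacuously. Our estimator is
$$\widehat{\mathcal V}\in\operatorname{argmax}\{|\mathcal U|:\ \mathcal U\text{ is certified}\}.\tag{3.3}$$
Its only input is $\mathbf A$.

### 3.3 Computational cost

Checking a candidate takes polynomial time. We solve (3.3) by exhaustive search and do not claim an efficient implementation. Low-degree lower bounds suggest that efficient methods cannot in general reach the information-theoretic boundary when there are many communities (Chin et al., 2025; Carpentier et al., 2025). Proposition 1 gives a cubic-time rule under a stronger condition, which is still implied by the assumptions of Aalipur and Qin (2026).

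## 4. Theoretical Properties

We first show that incorrect partitions are not certified. We then show that the true partition is certified under separation, and finally that the separation cannot be reduced.

**Lemma 1 (Validity of the certificate).** *For every $\pi$ and $\mathbf Q$, with probability at least $1-2n^{-2}$, every certified partition with at least $K$ classes equals $\mathcal V$.*

The statement is uniform over candidates, so it applies to the output of any algorithm run on the same data. It also shows that (3.3) does not overestimate $K$, with high probability, even when separation fails.

**Assumption 1.** Every community has at least two vertices.

**Assumption 2.** For a sufficiently large universal constant $C_0$, every pair $a\ne b$ satisfies at least one of
$$d^2(a,b)\ge C_0\,\gamma\Big\{L+\sqrt{KL/s_{ab}}\Big\},\tag{E}$$
$$H(a,b)\ge C_0\Big\{L+(K/s_{ab})^{3/4}L^{1/4}\Big\}.\tag{H}$$

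### 4.1 Comparison with earlier recovery conditions

Suppose all community sizes are of order $n/K$. The table lists sufficient squared Euclidean separations. Constants and side conditions are omitted, and the three middle results concern undirected graphs.

| Result | Squared separation |
|---|---|
| Aalipur and Qin (2026) | $K\sqrt{n\log n}$ |
| McSherry (2001) | $\gamma K(K+\log n)$ |
| Vu (2018), Condition 1 | $\gamma K+\log n$ |
| Giraud and Verzelen (2019) | $\gamma(K+\log n)$ |
| Condition (E), optimal by Theorem 3 | $\gamma\big(K\sqrt{\log n/n}+\log n\big)$ |

When $K\lesssim n_{\min}\log n$, condition (H) reduces to $H(a,b)\gtrsim\log n$. This is the Chernoff–Hellinger scale up to a constant, now with no restriction on the rank of $\mathbf B$, the ratios of its entries, or the balance of the communities.

### 4.2 Exact recovery

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal V$ is certified with probability at least $1-n^{-2}$.*

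**Theorem 2 (Exact recovery).** *Under Assumptions 1 and 2, the estimator (3.3) satisfies*
$$\mathbb P(\widehat{\mathcal V}=\mathcal V)\ge1-3n^{-2}.$$

The next statement uses the sampling scheme of Aalipur and Qin (2026).

**Corollary 1.** *Let the labels be i.i.d. with proportions $\rho_1,\dots,\rho_K$. Suppose that $n\rho_{\min}\ge16\log n$ and*
$$\gamma\rho_{\min}(d_{\mathbf B}^*)^2\ge3C_0\bigg\{\frac{\log n}n+\sqrt{\frac{K\log n}{n^3\rho_{\min}}}\bigg\}.$$
*Then $\mathbb P(\widehat{\mathcal V}=\mathcal V)\ge1-2/n$.*

Since $K\le1/\rho_{\min}$, the second term in braces is $O(1/n)$ under the first condition of (1.1).

### 4.3 Optimality

Let $\Theta(K,s)$ be the set of pairs $(\pi,\mathbf Q)$ with $K$ communities, all of sizes in $[s,4n/K]$. Call a subset of $\Theta(K,s)$ *unrecoverable* if the supremum of $\mathbb P(\widetilde{\mathcal V}\ne\mathcal V)$ over that subset is at least $1/2$ for every estimator $\widetilde{\mathcal V}$. The estimator may depend on the subset.

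**Theorem 3 (Lower bounds).** *There are universal constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$, $K\ge4$, $s\ge2$ and $Ks\le n/2$.*

*(a) For every $\gamma\in(0,1]$, the set of models in $\Theta(K,s)$ with $\max_{a,b}Q_{ab}\le\gamma$ and*
$$\min_{a\ne b}d^2(a,b)\ge c_0\min\Big\{\gamma\big(L+\sqrt{KL/s}\big),\ \gamma^2n\Big\}$$
*is unrecoverable.*

*(b) The set of models in $\Theta(K,s)$ with*
$$\min_{a\ne b}H(a,b)\ge c_0\Big\{L+\sqrt{KL/s}+(K/s)^{3/4}\log^{1/4}(Ks)\Big\}$$
*is unrecoverable.*

*Both statements remain true when only the outgoing terms of $d^2$ and $H$ are counted.*

By (2.1), no model has squared separation above $2\gamma^2n$. Part (a) therefore matches (E), with $s_{ab}$ replaced by $s$, whenever that condition can be met. Part (b) matches (H) if $K\lesssim sL$, or if $Ks\ge n^\epsilon$ for a fixed $\epsilon>0$. The latter case includes balanced models.

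For the example in contribution (iii), take $\gamma=1$ and $s\asymp n/K$. Then $d_{\mathbf B}^*\asymp1$ corresponds to squared outgoing separation of order $n/K$. This meets the boundary $K\sqrt{L/n}$ at $K\asymp n^{3/4}L^{-1/4}$.

### 4.4 A cubic-time rule

The following rule applies a variance-adapted threshold to the dissimilarity of Zhang et al. (2017), computed in both directions.

**Proposition 1.** *Let $\mathbf G=\mathbf A\mathbf A^\top+\mathbf A^\top\mathbf A$, $\widehat g=\max_{i\ne k}G_{ik}$ and $\tau=2\sqrt{5\widehat gL}+20L$. Join $i$ and $j$ when $\max_{k\ne i,j}|G_{ik}-G_{jk}|\le2\tau$. Suppose Assumption 1 holds and $d^2(a,b)\ge400\gamma\sqrt{nL}$ for all $a\ne b$. Then, with probability at least $1-n^{-3}$, two vertices are joined exactly when they share a community.*

By Theorem 3, this rule has optimal order when $K\asymp n$. It also covers (1.1). Indeed, the separation constant $C_{\rm sep}$ obtained by Aalipur and Qin exceeds $20$. On the event $n_{\min}\ge n\rho_{\min}/2$, their condition gives $d^2(a,b)\ge C_{\rm sep}^2\sqrt{nL}/(2\rho_{\min})\ge400\sqrt{nL}$.

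**Remark 1.** Theorems 2 and 3 also hold for undirected graphs, with different constants. Section S6 gives the required changes.

## 5. Conclusions

For a general unknown block matrix, the ratio of the number of communities to their size governs exact recovery. While $K/s\lesssim\log n$, logarithmic separation suffices. Beyond that point, the required separation grows as $(K/s)^{1/2}$ in squared Euclidean distance and as $(K/s)^{3/4}$ in squared Hellinger distance.

We leave three problems open:

(i) the sharp constants;

(ii) the exact logarithmic factor in the Hellinger rate when $Ks=n^{o(1)}$;

(iii) the full range in which these rates can be attained in polynomial time.

# Supplementary Material: Proofs

The letters $C$ and $\kappa$ denote positive universal constants that may change between occurrences. Each of $\mathbf A,\bar{\mathbf A},\mathbf A^\top,\bar{\mathbf A}^\top$ follows a directed SBM with partition $\mathcal V$.

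## S1. Proof of Lemma 1

Fix a candidate $\mathcal U\ne\mathcal V$ with at least $K$ classes. For each $a$, let $U_a$ be a class of $\mathcal U$ having largest intersection with $V_a$, with ties broken by a fixed rule. Call the vertices of $V_a\setminus U_a$ *exceptional*. Let $m_a$ be their number and put $m=\sum_am_a$.

If $m=0$, then $\mathcal U$ is a coarsening of $\mathcal V$ with at least $K$ classes, so $\mathcal U=\mathcal V$. Hence $m\ge1$.

**Step 1: at most $n^{4m}$ such candidates have a given $m$.** A class that is not among the $U_a$ contains only exceptional vertices, so there are at most $m$ such classes. The equivalence relation $U_a=U_b$ on $[K]$ therefore has at least $K-m$ classes. It is generated by a list of $m$ pairs, with trivial pairs allowed. There are at most $n^{2m}$ such lists.

Next list each exceptional vertex together with a representative of its class. Take a nonexceptional representative if one exists, and the smallest vertex of the class otherwise. There are at most $n^{2m}$ such lists, and the two lists determine $\mathcal U$.

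**Step 2: many wrongly separated pairs can be tested independently.** Within $V_a$, choose a maximal family of disjoint pairs whose two vertices lie in different classes of $\mathcal U$. The unmatched vertices all lie in one class, so there are at most $n_a-m_a$ of them. Summing over $a$ gives at least $m/2$ disjoint pairs.

Declare one half of each class of $\mathcal U$ *active*, uniformly and independently across classes. Each pair has both vertices active with probability $1/4$. We can therefore fix a choice of active halves that leaves $k\ge m/8$ fully active pairs. This choice depends only on $\mathcal U$ and $\mathcal V$. The neighborhoods $N_i,N_j$ of these pairs contain only inactive vertices.

**Step 3: the probability of certification.** Condition on the rows of $\mathbf A$ indexed by inactive vertices. This fixes all scores of the $k$ pairs on $\mathbf A$ and $\bar{\mathbf A}$. The tests of different pairs then depend on disjoint rows, so they are independent.

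For one such pair, $i$ and $j$ share a community. The differences $A_{il}-A_{jl}$, $l\notin\{i,j\}$, are therefore independent and symmetric. Given their absolute values, $T$ is a Rademacher sum whose squared coefficients add up to $R$. By Hoeffding's inequality, (3.2) has probability at most $n^{-225/2}$ for each $t$. If $R=0$, it cannot hold.

Thus the pair passes on $\mathbf A$ or $\bar{\mathbf A}$ with conditional probability at most $\alpha=2n^{2-225/2}$. Note that $16\alpha\le n^{-96}$. Conditioning on inactive columns instead gives the same conclusions for $\mathbf A^\top$ and $\bar{\mathbf A}^\top$.

If $\mathcal U$ is certified, at least $k/2$ of the pairs pass in a common direction. Consequently,
$$\mathbb P(\mathcal U\text{ is certified})\le2\cdot2^k\alpha^{k/2}\le(16\alpha)^{k/2}\le n^{-6m}.$$
By Step 1, the total probability over all such candidates is at most $\sum_{m\ge1}n^{-2m}\le2n^{-2}$. ∎

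## S2. Proof of Theorem 1

### S2.1 Auxiliary lemmas

**Lemma 2 (One score).** *Let $X\sim\operatorname{Bin}(\nu,p)$ and $Y\sim\operatorname{Bin}(\nu,q)$ be independent, with $\nu\ge1$. Put*
$$\Lambda=\nu(p+q),\qquad\theta=\frac{\nu(p-q)}{\Lambda+1},\qquad F=\frac{X-Y}{X+Y+1}.$$
*Then*
$$\theta\,\mathbb EF\ge\theta^2/18,\qquad\mathbb E(F-\theta)^2\le32\Lambda,\qquad\mathbb Ee^{\kappa(\Lambda+1)(F-\theta)^2}\le2.$$

*Proof.* By symmetry, assume $p\ge q$. Write $f(x,y)=(x-y)/(x+y+1)$ and $\bar p=(p+q)/2$. For $0\le u\le(p-q)/2$, let $g(u)=\mathbb Ef(X_u,Y_u)$, where $X_u\sim\operatorname{Bin}(\nu,\bar p+u)$ and $Y_u\sim\operatorname{Bin}(\nu,\bar p-u)$ are independent. Antisymmetry gives $g(0)=0$.

The function $f$ increases in $x$, and
$$f(x,y)-f(x,y+1)=\frac{2x+1}{(x+y+1)(x+y+2)}.$$
Differentiating the binomial expectations therefore gives
$$g'(u)\ge\nu\,\mathbb E\frac{2X_u+1}{(X_u+Y'+2)^2},$$
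where $Y'\sim\operatorname{Bin}(\nu-1,\bar p-u)$ is independent of $X_u$.

Under the law reweighted by $2X_u+1$, the mean of $X_u+Y'+2$ is at most
$$\Lambda+2+\frac{2\operatorname{Var}X_u}{\mathbb E(2X_u+1)}\le\Lambda+3.$$
Also $\mathbb E(2X_u+1)\ge\Lambda+1$. Jensen's inequality yields
$$g'(u)\ge\frac{\nu(\Lambda+1)}{(\Lambda+3)^2}\ge\frac{\nu}{9(\Lambda+1)}.$$
Integrating gives $\mathbb EF\ge\theta/18$.

Next put $Z=|X-\nu p|+|Y-\nu q|$. We have $|F|,|\theta|\le1$ and
$$F-\theta=\frac{(1-\theta)(X-\nu p)-(1+\theta)(Y-\nu q)}{X+Y+1}.$$
If $Z\le(\Lambda+1)/2$, the denominator is at least $(\Lambda+1)/2$. Otherwise $4Z/(\Lambda+1)>2$. In both cases,
$$|F-\theta|\le\min\{2,\ 4Z/(\Lambda+1)\}.$$
Since $\mathbb EZ^2\le2\Lambda$, the second claim follows.

For $0<u\le2$, Bernstein's inequality gives $\mathbb P(|F-\theta|\ge u)\le4e^{-\kappa u^2(\Lambda+1)}$. For $u>2$ the probability is zero. Integrating this tail and decreasing $\kappa$ proves the third claim. ∎

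Now take $\mathcal U=\mathcal V$, and fix $i\in V_a$ and $j\in V_b$ with $a\ne b$. Fix one of the four matrices, denote it by $\mathbf A$, and let $(p_c)$ and $(q_c)$ be rows $a$ and $b$ of its block matrix.

Put $m_c=|V_c^\circ|$, $\nu_c=rm_c$ and $\omega_c=\min(1,t/\nu_c)$. All sums below run over $c$ with $m_c\ge1$. Define $\Lambda_c,\theta_c,F_c$ as in Lemma 2, so that the scores are $v_c=\omega_cF_c$. Set
$$J_t=\sum_c\frac{\omega_cm_c\nu_c(p_c-q_c)^2}{\Lambda_c+1}=\frac1r\sum_c\omega_c(\Lambda_c+1)\theta_c^2,\qquad K_t=\sum_c\omega_c^2\min(1,\Lambda_c)^2.$$

**Lemma 3 (Power).** *There is a universal constant $C_1$ such that, if*
$$J_t\ge C_1\big(L+\sqrt{K_tL/r}\big),\tag{S.1}$$
*then (3.2) holds with probability at least $1-4n^{-5}$.*

*Proof.* The $F_c$ are independent of one another and of rows $i$ and $j$. Put
$$S=\sum_cm_c(p_c-q_c)v_c,\qquad\sigma^2=\sum_cm_c(p_c+q_c)v_c^2.$$

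By Lemma 2, $\mathbb ES\ge J_t/18$. Moreover, $S-\mathbb ES$ is sub-Gaussian with variance proxy
$$C\sum_c\frac{\omega_c^2m_c^2(p_c-q_c)^2}{\Lambda_c+1}\le CJ_t/r.$$
Hence, with probability at least $1-n^{-5}$,
$$S\ge J_t/18-C\sqrt{J_tL}.\tag{S.2}$$

Let $Z_c=\omega_c^2\Lambda_c(F_c-\theta_c)^2$. If $\Lambda_c\le1$, then $0\le Z_c\le4$ and $\mathbb EZ_c\le32\omega_c^2\Lambda_c^2$. If $\Lambda_c>1$, Lemma 2 and Jensen's inequality give $\mathbb Ee^{\kappa Z_c}\le2^{\omega_c^2}$. In either case,
$$\mathbb Ee^{\kappa Z_c}\le\exp\{C\omega_c^2\min(1,\Lambda_c)^2\}.$$
By Markov's inequality, $\sum_cZ_c\le C(K_t+L)$ with probability at least $1-n^{-5}$. On that event,
$$\sigma^2=\frac1r\sum_c\omega_c^2\Lambda_cF_c^2\le2J_t+C(K_t+L)/r.\tag{S.3}$$

Condition on the scores, which satisfy $|v_c|\le1$. Then $T$ is a sum of independent variables in $[-1,1]$, with mean $S$ and variance at most $\sigma^2$. Likewise, $R$ is a sum of independent variables in $[0,1]$ with mean at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-2n^{-5}$,
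$$T\ge S-C(\sigma\sqrt L+L),\qquad R\le2\sigma^2+CL.$$
Combining these bounds with (S.2) and (S.3) gives
$$T-15\sqrt{RL}\ge J_t/18-C\big(\sqrt{J_tL}+\sqrt{K_tL/r}+L\big).$$
The right side is positive under (S.1) when $C_1$ is large. ∎

### S2.2 Proof of Theorem 1

For each pair $i\in V_a$, $j\in V_b$, we find a deterministic choice of matrix and of $t$ that satisfies (S.1). A union bound over at most $n^2/2$ pairs then proves the theorem.

Put $k=K/r$. Assumption 1 gives $r\ge s_{ab}/3$, so $k\le3K/s_{ab}$. Also,
$$m_c=n_c\quad(c\ne a,b),\qquad m_c\ge n_c/2-1\quad(c=a,b).\tag{S.4}$$

**Under (H).** The quantity $H(a,b)$ is a sum of four terms, one for each matrix. Choose a matrix with $\sum_{c\in[K]}n_c(\sqrt{p_c}-\sqrt{q_c})^2\ge H(a,b)/4$. By (S.4), for large $C_0$,
$$H^\circ:=\sum_cm_c(\sqrt{p_c}-\sqrt{q_c})^2\ge\frac{H(a,b)}8-2\ge\frac{C_0}{48}\Phi,\qquad\Phi:=L+k^{3/4}L^{1/4}.$$

Take $t=n^2$, so that every $\omega_c=1$ and $K_t\le K$. Let $x_c=\nu_c(\sqrt{p_c}-\sqrt{q_c})^2$. Then $x_c\le\Lambda_c$, $\nu_c^2(p_c-q_c)^2\ge x_c\Lambda_c$, and $\sum_cx_c=rH^\circ$. The Cauchy–Schwarz inequality gives
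$$J_t\ge\frac1r\sum_c\frac{x_c\Lambda_c}{\Lambda_c+1}\ge\frac1r\sum_c\frac{x_c^2}{x_c+1}\ge\frac{(H^\circ)^2}{H^\circ+k}\ge\frac12\min\Big\{H^\circ,\frac{(H^\circ)^2}k\Big\}.$$
Both $\Phi$ and $\Phi^2/k$ are at least $\max(L,\sqrt{kL})$. Thus (S.1) holds when $C_0$ is large.

**Under (E).** Choose $\mathbf A$ or $\mathbf A^\top$ so that $\sum_{c\in[K]}n_c(p_c-q_c)^2\ge d^2(a,b)/2$. Here $p_c,q_c\le\gamma$. By (S.4),
$$D:=\sum_cm_c(p_c-q_c)^2\ge\frac{d^2(a,b)}4-2\gamma^2\ge\frac{C_0}{16}\gamma\big(L+\sqrt{kL}\big).\tag{S.5}$$
Call $c$ *large* if $\nu_c\gamma\ge1$, and *small* otherwise.

Suppose first that the large classes contribute at least $D/2$ to $D$. They satisfy $\Lambda_c+1\le3\nu_c\gamma$. With $t=n^2$ we obtain $J_t\ge D/(6\gamma)$ and $K_t\le K$, so (S.1) follows from (S.5).

Otherwise the small classes contribute at least $D/2$. Take $t=\lceil24C_1L/D\rceil$. A class with $\nu_c<t$ has $m_c\le24C_1L/(rD)$. By (S.5), for large $C_0$, all such classes together contribute at most
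$$24C_1\gamma^2kL/D\le D/4.$$
Hence the small classes with $\nu_c\ge t$ contribute at least $D/4$. In particular, one such class exists, so $t\le n^2$.

These classes satisfy $\omega_c\nu_c=t$ and $\Lambda_c+1\le3$. Every class satisfies $\omega_c\Lambda_c\le2t\gamma$. Therefore
$$J_t\ge tD/12,\qquad K_t\le4t^2\gamma^2K.$$
The choice of $t$ gives $tD/24\ge C_1L$. For large $C_0$, (S.5) gives
$$tD/24\ge2C_1t\gamma\sqrt{kL}\ge C_1\sqrt{K_tL/r}.$$
Adding these two inequalities proves (S.1). ∎

## S3. Proofs of Theorem 2 and Corollary 1

On the event of Theorem 1, $\widehat{\mathcal V}$ is certified and has at least $K$ classes. On the event of Lemma 1, it must then equal $\mathcal V$. This proves Theorem 2.

For the corollary, a Chernoff bound gives
$$\mathbb P(n_{\min}<n\rho_{\min}/2)\le Ke^{-n\rho_{\min}/8}\le1/n.$$
On the complementary event, Assumption 1 holds, and (2.1) gives (E) for every pair. Apply Theorem 2 conditionally on the labels. ∎

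## S4. Proof of Theorem 3

### S4.1 A common construction

We arrange communities in pairs and hide one vertex that has moved between the two members of a pair.

Let $M=\lfloor K/4\rfloor\ge K/8$, and let $w$ be the largest power of two not exceeding $K/4$. The $K$ communities consist of:

- $M$ pairs $(a_u,b_u)$;
- $w>K/8$ *address* communities;
- $K-2M-w\ge K/4$ *signal* communities.

Each $a_u$ has $s$ vertices. In part (a), the remaining vertices are divided as equally as possible among all other communities. In part (b), each $b_u$ has $s+1$ vertices, and the rest are divided as equally as possible among the address and signal communities. In both cases the equally divided sizes lie in $[n/(2K),4n/K]$ and are at least $2s$.

Let $h_1,\dots,h_w\in\{\pm1\}^w$ be the rows of the Sylvester–Hadamard matrix. The $8w>K$ vectors
$$\frac\gamma2\mathbf 1+\frac{\gamma z}8h_j,\qquad z\in\{\pm1,\pm2,\pm3,\pm4\},\quad j\in[w],$$
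lie in $[0,\gamma]^w$ and have pairwise squared distances at least $w\gamma^2/64$. Use them as the outgoing probabilities toward the address communities. Give $a_u$ and $b_u$ the same vector, and otherwise use distinct vectors. Any two communities that do not form a pair then have squared outgoing distance at least
$$\frac n{2K}\cdot\frac{w\gamma^2}{64}\ge\frac{\gamma^2n}{1024}.\tag{S.6}$$

For signal communities $c$, the pairs $(Q_{a_uc},Q_{b_uc})$ are drawn independently over $(u,c)$ from a prior specified below. All remaining entries of $\mathbf Q$ are zero.

Let $I$ be the union of the communities $b_u$. For a vertex $i$ of $b_u$, let $\pi^{(i)}$ be the assignment that moves $i$ to $a_u$. These assignments give distinct partitions, with all sizes in $[s,4n/K]$. Let $\mathbb P_i$ be the law of $\mathbf A$ under $\pi^{(i)}$, averaged over the prior. Let $\mathbb P_0$ be the corresponding law when no vertex moves.

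By Fano's inequality, every estimator has average error probability at least $3/4$ if
$$|I|\ge256,\qquad\max_{i\in I}\operatorname{KL}(\mathbb P_i\|\mathbb P_0)\le\tfrac18\log|I|.\tag{S.7}$$

Moving $i$ affects only its edges toward signal communities. Since the prior is a product, $\operatorname{KL}(\mathbb P_i\|\mathbb P_0)=\sum_c\operatorname{KL}_c$. Here $\operatorname{KL}_c$ is the divergence for the entries with rows in $a_u$ or $b_u$ and columns in the signal community $c$.

### S4.2 Proof of part (a)

Let $\Delta^2$ be the separation stated in (a). Put $p=\gamma/2$ and $\eta^2=8\Delta^2/n$. If $c_0\le1/1024$, then $\eta\le p$, and the bound (S.6) is at least $\Delta^2$.

Set $Q_{b_uc}=p$ and $Q_{a_uc}=p+\eta\xi_{uc}$, where the $\xi_{uc}$ are independent uniform signs. The signal communities contain at least $n/8$ vertices. Hence each pair $(a_u,b_u)$ also has squared outgoing distance at least $\Delta^2$.

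Fix $u$ and $c$. Write $\xi=\xi_{uc}$, $m=n_c$, $\beta=\eta^2/\{p(1-p)\}\le1$ and $x=m\beta$. Then $x\le128\Delta^2/(K\gamma)$.

Let $\mathcal X$ denote the $sm$ entries from the original members of $a_u$ to $c$, and put $\bar\xi=\mathbb E(\xi\mid\mathcal X)$. The divergence of $\operatorname{Bernoulli}(p\pm\eta)$ from $\operatorname{Bernoulli}(p)$ is at most $\beta$. The mutual information between $\xi$ and $\mathcal X$ is therefore at most $sx$. Pinsker's inequality gives $\mathbb E\bar\xi^{\,2}\le2sx$.

The law of $\mathcal X$ is the same under $\mathbb P_i$ and $\mathbb P_0$. Given $\mathcal X$, the $m$ entries of row $i$ are i.i.d. $\operatorname{Bernoulli}(p)$ under $\mathbb P_0$. Under $\mathbb P_i$, they follow the posterior mixture of the two product laws with parameters $p\pm\eta$. Convexity gives $\operatorname{KL}_c\le x$.

The conditional chi-square divergence equals
$$\frac{1+\bar\xi^{\,2}}2(1+\beta)^m+\frac{1-\bar\xi^{\,2}}2(1-\beta)^m-1\le\cosh x-1+\bar\xi^{\,2}\sinh x.$$
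For $x\le1$, its expectation is at most $x^2+4sx^2$. For $x>1$, we have $x\le5sx^2$. Thus $\operatorname{KL}_c\le\min(x,5sx^2)$ in all cases, and
$$\operatorname{KL}(\mathbb P_i\|\mathbb P_0)\le C\min\Big\{\frac{\Delta^2}\gamma,\ \frac{s\Delta^4}{K\gamma^2}\Big\}\le Cc_0L.$$
The last step uses $\Delta^2\le2c_0\gamma\max(L,\sqrt{KL/s})$. Since $|I|\ge n/16$, condition (S.7) holds for small $c_0$ and large $n$. ∎

### S4.3 Proof of part (b)

Part (a) with $\gamma=1$, together with $h(p,q)\ge(p-q)^2/4$, gives the lower bound of order $L+\sqrt{KL/s}$. Put $\ell=\log(Ks)\le L$. It remains to obtain the term $(K/s)^{3/4}\ell^{1/4}$ when it exceeds $L$. In that case $K/s\ge L\ge\ell$.

Use the construction with $\gamma=1$, and put $\delta=(s\ell/K)^{1/4}/64\le1/64$. For a signal community $c$, write $m=n_c$ and $\nu=sm$, and draw
$$(Q_{a_uc},Q_{b_uc})=\begin{cases}(1/\nu,\,1/\nu)&\text{with probability }1/2,\\(\delta/\nu,\,0)&\text{with probability }1/4,\\(0,\,\delta/\nu)&\text{with probability }1/4.\end{cases}$$
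Hiding light informative coordinates among heavier common ones follows Batu et al. (2013) and Diakonikolas and Kane (2016).

**Separation.** Each draw of the last two types adds at least $\delta/s$ to the outgoing part of $H(a_u,b_u)$. By Hoeffding's inequality, every pair has at least $K/16$ such draws, except with prior probability at most $Ke^{-K/32}$. This probability is at most $1/4$ for large $n$, because $K\ge L$.

On the good event, every pair has separation at least
$$\frac{\delta K}{16s}=2^{-10}(K/s)^{3/4}\ell^{1/4}.$$
This quantity is at most $n/4096$. By (S.6), it also bounds the separation of all other communities from below.

**Divergence.** Fix a vertex $i$ of $b_u$ and a signal community $c$. Three edge counts toward $c$ are sufficient: from the original members of $a_u$, from the other $s$ members of $b_u$, and from $i$. Let $\mu_1$ and $\mu_0$ be their joint laws under $\mathbb P_i$ and $\mathbb P_0$.

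Write $B_{k,x}=\operatorname{Bin}(k,x/\nu)$, and let $O$ be the point mass at zero. Expanding the mixtures gives
$$\mu_0\ge\tfrac12B_{\nu,1}\otimes B_{\nu,1}\otimes B_{m,1},$$
$$\mu_1-\mu_0=\tfrac14\big\{(B_{\nu,\delta}-O)\otimes O-O\otimes(B_{\nu,\delta}-O)\big\}\otimes(B_{m,\delta}-O).$$

For $k\le\nu$, give signed measures on $\{0,\dots,k\}$ the inner product $\langle f,g\rangle=\sum_zf(z)g(z)/B_{k,1}(z)$. For $x,y\in[0,1]$,
$$\langle B_{k,x},B_{k,y}\rangle=\varphi\big((1-x)(1-y)\big),\qquad\varphi(z)=\Big(1+\frac z{\nu-1}\Big)^k.$$
On $[0,1]$ we have $\varphi\le4$, $\varphi'\le8k/\nu$ and $\varphi''\le16k/\nu$. The mixed derivative of the inner product in $(x,y)$ is $\varphi'(z)+z\varphi''(z)$ at $z=(1-x)(1-y)$. Integrating it over $[0,\delta]^2$ gives
$$\|B_{k,\delta}-O\|^2\le24\delta^2k/\nu.$$
Also $\|O\|^2=\varphi(1)\le4$. Consequently,
$$\operatorname{KL}_c\le\chi^2(\mu_1\|\mu_0)\le2\cdot\frac1{16}\cdot384\delta^2\cdot\frac{24\delta^2}s=\frac{1152\,\delta^4}s.$$

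Summing over $c$ gives $\operatorname{KL}(\mathbb P_i\|\mathbb P_0)\le1152\cdot64^{-4}\ell$. Since $|I|\ge Ks/8$ and $K\ge L$, condition (S.7) holds for large $n$. Subtracting the prior probability that separation fails leaves an error probability of at least $1/2$. ∎

## S5. Proof of Proposition 1

Let $x_i\in\mathbb R^{2n}$ concatenate the profiles $(Q_{\pi(i)\pi(l)})_l$ and $(Q_{\pi(l)\pi(i)})_l$. For $i\ne k$, $G_{ik}$ is a sum of $2(n-2)$ independent Bernoulli variables, and $|\mathbb EG_{ik}-\langle x_i,x_k\rangle|\le4$.

Put $u=5L$ and $g=\max_{i\ne k}\mathbb EG_{ik}\le2\gamma^2n$. By Bernstein's inequality, with probability at least $1-n^{-3}$,
$$|G_{ik}-\mathbb EG_{ik}|\le\sqrt{2gu}+u/3\qquad\text{for all }i\ne k.$$
On this event $|\widehat g-g|\le g/2+4u/3$, so $g\le2\widehat g+3u$ and $\widehat g\le2g+2u$. It follows that
$$|G_{ik}-\langle x_i,x_k\rangle|\le\sqrt{2gu}+u\le\tau\le4\gamma\sqrt{nu}+7u.$$
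Vertices in the same community are therefore joined.

Suppose that $i\in V_a$ and $j\in V_b$ are joined, with $a\ne b$. Choose $i'\in V_a\setminus\{i\}$ and $j'\in V_b\setminus\{j\}$. Then
$$d^2(a,b)=\langle x_i-x_j,x_{i'}\rangle-\langle x_i-x_j,x_{j'}\rangle\le8\tau\le72\gamma\sqrt{nL}+280L.$$
The hypothesis and (2.1) imply $L\le\gamma\sqrt{nL}$. Hence $d^2(a,b)\le352\gamma\sqrt{nL}$, a contradiction. ∎

## S6. Undirected graphs

Orient each unordered pair independently and uniformly, and let $E_{il}=1$ if it points from $i$ to $l$. In $X_W$ and $Y_W$, replace $A_{ul}$ by $E_{ul}A_{ul}$. In $T$ and $R$, replace $A_{il}-A_{jl}$ by $E_{il}E_{jl}(A_{il}-A_{jl})$. Apply the resulting test to $\mathbf A$ and $\bar{\mathbf A}$.

Given the orientation, different rows use different edges, and the differences for two vertices of one community remain symmetric. The proof of Lemma 1 therefore applies conditionally on the orientation.

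For Theorem 1, average over the orientation instead. A single test uses disjoint sets of rows and columns, so it involves each unordered pair at most once. The counts are binomial with $p_c$ and $q_c$ halved. In terms of the halved probabilities, $T$ has conditional mean $S/2$, and the bounds on its variance and on the mean of $R$ are unchanged. Only the constants $C_1$ and $C_0$ change.

For Theorem 3, give the $j$th address community the vector with $z=1$ and row $h_j$. The address block is then symmetric, because the Sylvester–Hadamard matrix is. Reflect the other specified entries across the diagonal, and set the rest to zero. The separation and divergence calculations are unchanged. ∎
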